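# Polynomial-Time Query Learning of Neural Networks with Threshold Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer threshold networks are among the simplest models that have resisted efficient learning, even with uniformly distributed inputs and membership queries. Their weight decay regularized training problem has a convex reformulation, but it has one dual constraint per activation pattern, and there are exponentially many patterns. We show that queries allow all of these constraints to be enforced at once through a sequence of small eigenvalue problems. Under any product distribution on $\mathbb R^d$ and for arbitrary labels, this gives a polynomial-time algorithm that competes with every two-layer threshold network of polynomial output weight, whatever its width and hidden weights. In particular, depth-two majority circuits and intersections of polynomially many halfspaces are learnable with queries in polynomial time, and halfspaces are agnostically learnable with queries in time $\mathrm{poly}(d/\epsilon)$. We extend the result to deep parallel networks whose subnetworks have logarithmically many first-layer neurons.

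## 1 Introduction

A two-layer threshold network computes a function of the form

$$f(\mathbf x)=\sum_{i=1}^m a_i\,\mathbb 1\{\mathbf w_i^T\mathbf x\ge b_i\}.\tag{1}$$

Ergen et al. (2023) showed that training this model with weight decay is a Lasso problem over the activation patterns of a single neuron. The dual constraints require the residual to have small correlation with each pattern. Thus one condition on individual neurons controls all networks of all widths. However, their method lists the patterns, which takes time exponential in the rank of the data.

We apply this viewpoint to a different problem: learning in high dimension when the learner may query the label of any input. Our main result is that, under a product distribution, the dual constraints can be enforced in polynomial time without finding a single pattern.

### 1.1 Why should we care about query learning of threshold networks?

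- Majorities of parities, and hence DNF formulas, are learnable with queries under the uniform distribution (Jackson, 1997). Majorities of halfspaces are the next natural class. Exponential lower bounds against them are classical (Hajnal et al., 1993; Nisan, 1993), but to our knowledge their polynomial-time learnability has remained open.
- Even for one halfspace with adversarial labels, the query algorithms we know of take time exponential in $1/\epsilon$.
- Queries appear to be necessary for guarantees of this strength. Every parity has the form (1) with $\sum_i|a_i|\le 2d+1$, so the same guarantee from random examples would solve learning parity with noise.
- A distributional assumption also appears to be necessary. Intersections of halfspaces are cryptographically hard to learn from examples under arbitrary distributions (Klivans & Sherstov, 2009), and queries do not help distribution-free agnostic learning (Feldman, 2009).

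### 1.2 Related Work

Polynomial regression learns halfspaces agnostically in time $d^{\mathrm{poly}(1/\epsilon)}$ (Kalai et al., 2008), and functions of $m$ halfspaces on the cube in time $d^{O(m^2/\epsilon^2)}$ (Klivans et al., 2004). For intersections, quasi-polynomial bounds are known at fixed $\epsilon$ (Klivans et al., 2008; Vempala, 2010; Kane, 2014).

With queries, Gopalan et al. (2012) learn noiseless functions of $m$ halfspaces under product distributions on the cube in time $O((dm/\epsilon)^{m+1})$. Diakonikolas et al. (2024) learn Gaussian halfspaces agnostically in time $\mathrm{poly}(d)2^{\mathrm{poly}(1/\epsilon)}$. Chen et al. (2021) learn two-layer ReLU networks from exact real-valued queries. The reduction from lower bounds to learning of Carmosino et al. (2016) does not cover depth-two majority circuits. For these, Karchmer (2024) obtained a learner in a model that is average-case over targets.

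Our proof combines several existing ideas. The convex view of networks goes back to Barron (1993), Bengio et al. (2005) and Bach (2017), and we use it in the form given by Ergen et al. (2023). Processing coordinates in order, with pairs of queries that share a suffix, comes from Goldreich & Levin (1989) and Kushilevitz & Mansour (1993). Gopalan et al. (2008) placed that routine inside subgradient descent. We replace its list of Fourier characters by learned subspaces, as in tensor-train and related decompositions (Oseledets, 2011; Nouy, 2019). The closest relative of this step is the tomography of matrix product states from quantum copies (Cramer et al., 2010), especially the agnostic version of Bakshi et al. (2025). Finally, the fact that threshold gates are simple across every partition of the inputs underlies Nisan (1993) and Gopalan et al. (2012).

### 1.3 Contributions

- In Theorem 2.1, we give a polynomial-time query algorithm whose loss is within $\epsilon$ of the best two-layer threshold network of bounded output weight, for every Lipschitz convex loss.
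- In Corollary 2.2, we deduce polynomial-time learning of depth-two majority circuits and of intersections of halfspaces, and fully polynomial agnostic learning of halfspaces.
- In Theorem 3.2, we treat deep subnetworks with $k$ first-layer neurons at an additional cost of $2^{O(k)}$. An exponential dependence on $k$ is unavoidable.

The learner is improper: it returns an efficiently computable predictor, which need not have the form (1).

**Table 1:** Running times at constant confidence. Our results use queries and hold for every product distribution on $\mathbb R^d$.

| Target | Earlier bounds | This work |
|---|---|---|
| Majority of $m$ halfspaces | exponential in $m$ | $\mathrm{poly}(d,m,1/\epsilon)$ |
| Intersection of $m$ halfspaces | quasi-polynomial at fixed $\epsilon$ | $\mathrm{poly}(d,m,1/\epsilon)$ |
| Halfspace, agnostic | $\mathrm{poly}(d)2^{\mathrm{poly}(1/\epsilon)}$, Gaussian | $\mathrm{poly}(d,1/\epsilon)$ |
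| Any function of $k$ halfspaces | $(dk/\epsilon)^{k+1}$, noiseless | $\mathrm{poly}(d,2^k,1/\epsilon)$, agnostic |

**Notation and preliminaries:** We write $[n]=\{1,\dots,n\}$. The input has an unknown product distribution $\mu$ on $\mathbb R^d$, from which we can draw samples. A query at $\mathbf x$ returns an independent draw from an arbitrary conditional law of $y$ given $\mathbf x$. This includes any fixed labeling function.

The loss $\ell(v,y)$ is convex and 1-Lipschitz in $v$, has a computable subgradient $\ell'(v,y)$, and satisfies $\mathbb E|\ell(0,y)|<\infty$. We put $\mathcal L(F)=\mathbb E\,\ell(F(\mathbf x),y)$. Throughout, $B\ge1$ and $\epsilon,\delta\in(0,1)$. Running time counts arithmetic operations, samples and queries. Appendix A.8 treats bit complexity.

## 2 Two-layer threshold networks

We allow slightly more general neurons than those in (1). Let $\mathcal H$ be the set of functions

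$$h(\mathbf x)=\mathbb 1\{\varphi_1(x_1)+\dots+\varphi_d(x_d)\ge0\},$$

where each $\varphi_j$ is nondecreasing or nonincreasing. This set contains all halfspaces and the constant $1$. Define

$$\mathcal F(B)=\Big\{\sum_{i=1}^m a_ih_i:\ m\in\mathbb N,\ h_i\in\mathcal H,\ \sum_i|a_i|\le B\Big\}.\tag{2}$$

In the parameterization $f_\theta$ of Ergen et al. (2023), $a_i$ is the product of a trainable amplitude and an output weight. The AM–GM inequality then gives $\sum_i|a_i|\le\frac12\|\theta\|_2^2$, so weight decay confines the network to a set of the form (2).

**Theorem 2.1.** *There is a query algorithm that runs in time $\mathrm{poly}(d,B,1/\epsilon,1/\delta)$ and returns a predictor $\hat F$, computable within the same bound, such that with probability at least $1-\delta$,*

$$\mathcal L(\hat F)\le\inf_{f\in\mathcal F(B)}\mathcal L(f)+\epsilon.$$

*If $\ell\ge0$, $\mathcal L(0)\le1$ and $\beta\in(0,1]$, then the choice $B=1/\beta$ gives*

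$$\mathcal L(\hat F)\le\inf_{m,\theta}\Big\{\mathcal L(f_\theta)+\frac\beta2\|\theta\|_2^2\Big\}+\epsilon.\tag{3}$$

Applying Theorem 2.1 to the hinge loss yields our classification results.

**Corollary 2.2.** *Under every product distribution, the following hold with queries, with probability at least $0.9$.*

1. *Suppose that $y\in\{\pm1\}$ equals $1$ exactly when $\sum_{i=1}^mc_ih_i(\mathbf x)\ge c_0$, where $h_i\in\mathcal H$, the $c_i$ are integers and $\sum_{i\ge0}|c_i|\le W$. Then error $\epsilon$ is achievable in time $\mathrm{poly}(d,W,1/\epsilon)$. Majorities and intersections of $m$ arbitrary halfspaces have $W\le2m$.*
2. *For arbitrary labels in $\{\pm1\}$, error $\mathrm{OPT}+\epsilon$ is achievable in time $\mathrm{poly}(d,1/\epsilon)$, where $\mathrm{OPT}$ is the infimal error of a halfspace.*

We describe the algorithm first for the uniform distribution on $[q]^d$, where $q$ is a power of two. Section 2.3 reduces the general case to this one.

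### 2.1 Enforcing the dual constraints without enumeration

For functions on $[q]^j$, let $\langle f,g\rangle=\mathbb E[fg]$ under the uniform distribution, and let $\|\cdot\|$ be the associated norm. For $f:[q]^d\to\mathbb R$ and $j\in[d]$, define the unfolding

$$\mathbf M_j(f)=q^{-d/2}\big(f(\mathbf a,\mathbf b)\big)_{\mathbf a\in[q]^j,\ \mathbf b\in[q]^{d-j}}.$$

The scaling gives $\langle f,g\rangle=\operatorname{tr}\big(\mathbf M_j(f)^T\mathbf M_j(g)\big)$.

We call $h:[q]^d\to[-1,1]$ **$(R,\eta)$-compressible** if for every $j\in[d]$ there is a function $h_j$ with

$$\operatorname{rank}\mathbf M_j(h_j)\le R,\qquad\|h_j\|\le1,\qquad\|h-h_j\|\le\eta.$$

By Lemma 3.1 below, every neuron is compressible with $R=\mathrm{poly}(1/\eta)$. We will enforce the dual constraint for all compressible functions. Although this family is larger than the set of patterns, its constraints follow from $d$ spectral norm bounds.

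**Chains:** A chain is a sequence of spaces $\mathcal U_0,\dots,\mathcal U_d$, where $\mathcal U_j$ consists of functions on $[q]^j$ and

$$\mathcal U_0=\mathbb R,\qquad\mathcal U_j\subseteq\mathcal V_j:=\mathcal U_{j-1}\otimes\mathbb R^q.$$

Multiplying an orthonormal basis of $\mathcal U_{j-1}$ by the $q$ Walsh functions of $u_j$ gives an orthonormal basis of $\mathcal V_j$. We store an orthonormal basis of $\mathcal U_j$ by its coordinates in this basis. If every $\mathcal U_j$ has dimension at most $r$, then all basis functions can be evaluated at a point recursively in time $\mathrm{poly}(d,q,r)$.

**Sweep:** Suppose that an oracle, given $\mathbf u\in[q]^d$, returns an independent random value $\zeta(\mathbf u)\in[-1,1]$ with mean $z(\mathbf u)$. Given a chain and $\tau\in(0,1)$, we do the following for $j=1,\dots,d$.

1. Form the basis $\psi_1,\dots,\psi_n$ of $\mathcal V_j$ from the updated $\mathcal U_{j-1}$. Since $\mathcal U_{j-1}$ has only grown, $\mathcal V_j$ still contains $\mathcal U_j$.
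2. For independent uniform $\mathbf a,\mathbf a'\in[q]^j$ and $\mathbf b\in[q]^{d-j}$, and two separate oracle calls, define
$$G_{il}=\mathbb E\big[\zeta(\mathbf a,\mathbf b)\,\zeta(\mathbf a',\mathbf b)\,\psi_i(\mathbf a)\,\psi_l(\mathbf a')\big].\tag{4}$$
Let $\hat{\mathbf G}$ be the symmetrized empirical average of $\lceil n^2d/(\tau^2\delta)\rceil$ samples.
3. While the orthogonal complement of $\mathcal U_j$ in $\mathcal V_j$ contains a unit vector with $\mathbf v^T\hat{\mathbf G}\mathbf v>3\tau$, add to $\mathcal U_j$ a unit vector of that complement with $\mathbf v^T\hat{\mathbf G}\mathbf v\ge2\tau$. Make at most $\lfloor1/\tau\rfloor$ additions.

**Lemma 2.3 (Dual feasibility).** *Let $\Pi$ be the orthogonal projection onto $\mathcal U_d$ after the sweep. With probability at least $1-\delta$, every $(R,\eta)$-compressible function $h$ satisfies*

$$|\langle z-\Pi z,h\rangle|\le d\big(2\sqrt{\tau R}+\eta\big).$$

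Thus at most $1/\tau$ new features capture the correlation of $z$ with all neurons simultaneously. No structure is assumed of $z$, and the errors of the $d$ steps add rather than multiply.

### 2.2 Solving the convex problem

We run subgradient descent in function space and perform one sweep on each subgradient. The chain is kept between iterations. Consequently the current iterate always lies in $\mathcal U_d$, and the discarded part of the subgradient is orthogonal to it. By Lemma 2.3, this part is also nearly orthogonal to every competing network.

**Proposition 2.4.** *Let the input be uniform on $[q]^d$, and let $\mathcal K$ be the closed convex hull of the $(R,\epsilon/(8dB))$-compressible functions. In time $\mathrm{poly}(d,q,R,B,1/\epsilon,1/\delta)$, one can compute a chain and a function $F\in\mathcal U_d$ such that, with probability at least $1-\delta$,*

$$\mathcal L(F)\le\inf_{f\in B\mathcal K}\mathcal L(f)+\epsilon\qquad\text{and}\qquad\|F\|\le5B^2/\epsilon.$$

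### 2.3 How to handle an unknown product distribution?

Draw $q$ samples from $\mu$ and sort each coordinate separately, obtaining $\xi_{j,1}\le\dots\le\xi_{j,q}$. This defines a random grid

$$\Xi(\mathbf u)=(\xi_{1,u_1},\dots,\xi_{d,u_d}),\qquad\mathbf u\in[q]^d.$$

We answer each query $\mathbf u$ by drawing a fresh grid and querying $\Xi(\mathbf u)$.

**Lemma 2.5.** *Let $\mathbf u$ be uniform on $[q]^d$ and let $\Xi,\Xi'$ be random grids, all three independent.*

1. *The point $\mathbf x=\Xi(\mathbf u)$ has law $\mu$. To sample $\mathbf u$ given $\mathbf x$, one may add $q-1$ fresh samples and let $u_j$ be the rank of $x_j$ in coordinate $j$, with ties broken uniformly.*
2. *Every $h\in\mathcal H$ satisfies $\mathbb P\big[h(\Xi(\mathbf u))\ne h(\Xi'(\mathbf u))\big]\le d/\sqrt q$.*

The marginals may be discrete, continuous or heavy-tailed, and we never need to estimate them.

### 2.4 Training complexity

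The algorithm performs $T=O(B^2/\epsilon^2)$ sweeps, so each $\mathcal U_j$ with $j\ge1$ has dimension at most $T/\tau$. Each step of a sweep handles a matrix of order at most $qT/\tau$. For two-layer networks, $q$, $R$ and $1/\tau$ are all polynomial in $dB/\epsilon$. The resulting polynomial has large degree, which we have not optimized. The width and hidden weights of the competing network do not enter it.

## 3 Deep threshold networks

We now consider the parallel architecture of Ergen et al. (2023), which is a weighted sum of deep threshold subnetworks. If a subnetwork has $k$ neurons in its first layer, then its output is determined by $k$ threshold tests, whatever its depth and later widths.

More generally, let $\mathcal H_k$ be the set of decision trees of depth at most $k$, with a test from $\mathcal H$ at each internal node and a value in $[-1,1]$ at each leaf. Define $\mathcal F_k(B)$ as in (2), with $\mathcal H_k$ in place of $\mathcal H$.

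### 3.1 Compressing the patterns of deep networks

Approximating the $k$ tests separately would give rank $(k/\eta)^{O(k)}$. We obtain a better bound by adapting the approximation of each test to the outcomes of the earlier ones.

**Lemma 3.1.** *For every $h\in\mathcal H_k$, every grid $\Xi$ and every integer $\lambda\ge1$, the function $h\circ\Xi$ is $(216^{k+\lambda},2^{-\lambda/2})$-compressible.*

### 3.2 Polynomial-time learning

**Theorem 3.2.** *Theorem 2.1 holds with $\mathcal F_k(B)$ in place of $\mathcal F(B)$, in time $\mathrm{poly}(d,2^k,B,1/\epsilon,1/\delta)$. In particular, (3) holds for parallel networks of any depth whose subnetworks have at most $k$ first-layer neurons each.*

**Corollary 3.3.** *Under every product distribution, the following hold with queries, with probability at least $0.9$.*

1. *Depth-$k$ decision trees with halfspace tests, including all Boolean functions of $k$ halfspaces, are agnostically learnable to error $\mathrm{OPT}+\epsilon$ in time $\mathrm{poly}(d,2^k,1/\epsilon)$.*
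2. *Unions of $m$ axis-parallel boxes in $\mathbb R^d$ are learnable to error $\epsilon$ in time $\mathrm{poly}(d,m,1/\epsilon)$.*

The first bound is polynomial for $k=O(\log d)$. This range is optimal, because for $k\le d$ the class contains every function of $k$ input bits, and learning these requires $\Omega(2^k)$ queries.

## 4 Extensions to other activations and to squared loss

A Lipschitz activation is a superposition of nested thresholds. Our results therefore also cover ReLU and sigmoid networks. Let $\mathcal R(B)$ consist of the finite sums $a_0+\sum_{i\ge1}a_i\sigma_i(\mathbf w_i^T\mathbf x)$ in which each $\sigma_i$ is 1-Lipschitz, $\sigma_i(0)=0$, $\mathbb E(\mathbf w_i^T\mathbf x)^2\le1$ and $\sum_{i\ge0}|a_i|\le B$. Biases can be absorbed into $\sigma_i$ and $a_0$.

**Corollary 4.1.** *The first assertion of Theorem 2.1 holds with $\mathcal R(B)$ in place of $\mathcal F(B)$. If $|y|\le1$, then the guarantees for $\mathcal R(B)$ and $\mathcal F_k(B)$ also hold for the loss $(v-y)^2$.*

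## 5 Conclusion

We showed that, under a product distribution, the exponentially many dual constraints of threshold network training can be enforced by $d$ spectral conditions estimated from queries. This gives polynomial-time query learning of depth-two majority circuits and fully polynomial agnostic query learning of halfspaces. Our method does not recover the hidden weights. It also does not give polynomial time for depth-two circuits with many gates and exponentially large output weights.

# Appendix

## A Proofs of the results in the main paper

### A.1 Lemma 2.3

*Proof.* Fix $j$ and condition on the earlier steps. For $v=\sum_iv_i\psi_i$, independence of the two oracle calls in (4) gives

$$\mathbf v^T\mathbf G\mathbf v=\mathbb E_{\mathbf b}\big(\mathbb E_{\mathbf a}[v(\mathbf a)z(\mathbf a,\mathbf b)]\big)^2=\big\|\mathbf M_j(z)^T\bar{\mathbf v}\big\|_2^2,\tag{5}$$

where $\bar{\mathbf v}=q^{-j/2}(v(\mathbf a))_{\mathbf a}$ has Euclidean norm $\|v\|$. The symmetric matrix $\mathbf G$ is therefore positive semidefinite. Bessel's inequality, applied for each fixed $\mathbf b$, gives $\operatorname{tr}\mathbf G\le\|z\|^2\le1$.

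The random variable in (4) has second moment at most $\|\psi_i\|^2\|\psi_l\|^2=1$. With $N$ samples, we thus have $\mathbb E\|\hat{\mathbf G}-\mathbf G\|_F^2\le n^2/N$, since symmetrization cannot increase the error. By Markov's inequality and a union bound, $\|\hat{\mathbf G}-\mathbf G\|_F\le\tau$ at all $d$ steps with probability at least $1-\delta$. We work on this event.

The vectors added at step $j$ are orthonormal, and each satisfies $\mathbf v^T\mathbf G\mathbf v\ge\tau$. Since $\operatorname{tr}\mathbf G\le1$, there can be at most $1/\tau$ of them. Hence the cap on additions never interrupts the loop. When the loop ends,

$$\mathbf v^T\mathbf G\mathbf v\le4\tau\quad\text{for every unit }v\in\mathcal V_j\cap\mathcal U_j^\perp.\tag{6}$$

Let $P_j$ be the orthogonal projection onto $\mathcal U_j\otimes\mathbb R^{q^{d-j}}$, so that $P_0$ is the identity and $P_d=\Pi$. Then

$$z-\Pi z=\sum_{j=1}^d\Delta_j,\qquad\Delta_j=(P_{j-1}-P_j)z.$$

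The range of $P_{j-1}$ is $\mathcal V_j\otimes\mathbb R^{q^{d-j}}$. Therefore $\mathbf M_j(\Delta_j)=\mathbf Q_j\mathbf M_j(z)$, where $\mathbf Q_j$ is the orthogonal projection onto $\mathcal V_j\cap\mathcal U_j^\perp$. It follows that $\|\Delta_j\|\le1$. By (5) and (6), the spectral norm of $\mathbf M_j(\Delta_j)$ is at most $2\sqrt\tau$.

Now let $h$ be $(R,\eta)$-compressible. The matrix $\mathbf M_j(h_j)$ has rank at most $R$ and Frobenius norm at most $1$, so its nuclear norm is at most $\sqrt R$. Duality of the spectral and nuclear norms gives

$$|\langle\Delta_j,h\rangle|\le|\langle\Delta_j,h_j\rangle|+\|\Delta_j\|\,\|h-h_j\|\le2\sqrt{\tau R}+\eta.$$

Summing over $j$ completes the proof. ∎

### A.2 Proposition 2.4

*Proof.* Set

$$T=\Big\lceil\frac{16B^2}{\epsilon^2}\Big\rceil,\qquad\alpha=\frac\epsilon8,\qquad\tau=\frac{\epsilon^2}{256d^2B^2R},\qquad\rho=\frac{\epsilon}{4(2\alpha T+B)}.$$

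Start with $F_1=0$ and the chain in which $\mathcal U_j=\{0\}$ for $j\ge1$. For $t=1,\dots,T$, proceed as follows.

1. Define an oracle that, on input $\mathbf u$, queries a label $y$ and returns $\zeta=\ell'(F_t(\mathbf u),y)\in[-1,1]$. Denote its mean by $z_t(\mathbf u)$.
2. Sweep the current chain with this oracle and failure probability $\delta/(2T)$. Let $\Pi_t$ be the projection onto the new $\mathcal U_d$, and let $\phi_1,\dots,\phi_r$ be its orthonormal basis.
3. Estimate the coefficients $\mathbb E[\zeta\phi_i(\mathbf u)]$ of $\Pi_tz_t$ by empirical means over $N'=1+\lceil2Tr/(\rho^2\delta)\rceil$ fresh samples. Call the resulting function $g_t$, and set $F_{t+1}=F_t-\alpha g_t$.

Return $F=\frac1T\sum_{t=1}^TF_t$. All dimensions are at most $T/\tau$, so the running time is as stated.

Each $\zeta\phi_i(\mathbf u)$ has second moment at most $1$, and so $\mathbb E\|g_t-\Pi_tz_t\|^2\le r/N'$. Apply Markov's inequality and Lemma 2.3 conditionally on the past. With probability at least $1-\delta$, for all $t$ and all $f\in B\mathcal K$,

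$$\|g_t-\Pi_tz_t\|\le\rho,\qquad|\langle z_t-\Pi_tz_t,f\rangle|\le Bd\Big(2\sqrt{\tau R}+\frac{\epsilon}{8dB}\Big)=\frac\epsilon4.$$

On this event $\|g_t\|\le2$, and hence $\|F_t\|\le2\alpha T\le5B^2/\epsilon$.

Fix $f\in B\mathcal K$, and note that $\|f\|\le B$. Since the chain only grows, $F_t$ lies in the range of $\Pi_t$. Thus $\langle z_t-\Pi_tz_t,F_t\rangle=0$, and convexity gives

$$\begin{aligned}\mathcal L(F_t)-\mathcal L(f)&\le\langle z_t,F_t-f\rangle\\&=\langle g_t,F_t-f\rangle+\langle\Pi_tz_t-g_t,F_t-f\rangle-\langle z_t-\Pi_tz_t,f\rangle\\&\le\langle g_t,F_t-f\rangle+\epsilon/2.\end{aligned}$$

The update rule implies

$$\langle g_t,F_t-f\rangle=\frac{\|F_t-f\|^2-\|F_{t+1}-f\|^2}{2\alpha}+\frac\alpha2\|g_t\|^2.$$

Averaging over $t$ and using convexity again, we obtain

$$\mathcal L(F)-\mathcal L(f)\le\frac{B^2}{2\alpha T}+2\alpha+\frac\epsilon2\le\epsilon.\qquad∎$$

### A.3 Lemma 2.5

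*Proof.* Consider $q$ independent samples of one coordinate, with ties broken uniformly. By exchangeability, the rank of the first sample is uniform on $[q]$ and independent of the sorted values. Hence this sample and its rank have the same joint law as $(\xi_{j,u_j},u_j)$. The coordinates are independent, which proves the first claim.

For the second claim, let $\mathbf x=\Xi(\mathbf u)$ and $\mathbf x'=\Xi'(\mathbf u)$, and change $\mathbf x$ into $\mathbf x'$ one coordinate at a time. At step $j$, the other coordinates are independent of $(x_j,x'_j)$, so we may fix them. By monotonicity, $h$ or $1-h$ is then the indicator of a downward closed set $I\subseteq\mathbb R$ in coordinate $j$.

Let $S$ and $S'$ count the values of the two grids in coordinate $j$ that lie in $I$. These are independent binomial variables with $q$ trials and equal means. Moreover, $x_j\in I$ exactly when $u_j\le S$, and $x'_j\in I$ exactly when $u_j\le S'$. The value of $h$ therefore changes with probability

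$$\frac{\mathbb E|S-S'|}{q}\le\frac{\sqrt{q/2}}{q}\le\frac1{\sqrt q}.$$

A union bound over $j$ completes the proof. ∎

### A.4 Lemma 3.1

*Proof.* Fix $j$ and write $\mathbf u=(\mathbf a,\mathbf b)$ with $\mathbf a\in[q]^j$. On the grid, each test of the tree has the form $p(\mathbf a)\ge p'(\mathbf b)$ for real functions $p$ and $p'$.

We maintain a partition of $[q]^d$ into rectangles $A\times C$. Each rectangle is labeled by a node of the tree that all of its points reach. Initially there is one rectangle, labeled by the root.

In one round, we split every rectangle labeled by an internal node. Let $t$ be a median of $p$ on $A$, so that each of $p<t$ and $p>t$ holds on at most half of $A$. Split $A$ according to $p<t$, $p=t$ or $p>t$. Split $C$ according to $p'\le t$ or $p'>t$.

The test is constant on each of the resulting six rectangles, except possibly on

$$\{p<t\}\times\{p'\le t\}\qquad\text{and}\qquad\{p>t\}\times\{p'>t\}.$$

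These two keep their label, and the others advance to the appropriate child. For each fixed $\mathbf b\in C$, at most half of the rows fail to advance. Hence at least half of the points of $A\times C$ advance.

For a uniform point $\mathbf u$, let $Y_s=2^{k-i}$ if its label after $s$ rounds is an internal node of depth $i$, and let $Y_s=0$ if its label is a leaf. The preceding paragraph gives $\mathbb EY_{s+1}\le\frac34\mathbb EY_s$. For $s=3(k+\lambda)$, the fraction of points not labeled by a leaf is therefore at most

$$\mathbb EY_s\le2^k(27/64)^{k+\lambda}\le2^{-\lambda}.$$

Let $h_j$ equal $h\circ\Xi$ on rectangles labeled by leaves, and zero elsewhere. Then $|h_j|\le1$ and $\|h\circ\Xi-h_j\|^2\le2^{-\lambda}$. Finally, $h_j$ is constant on each of at most $6^s=216^{k+\lambda}$ rectangles, which bounds the rank of $\mathbf M_j(h_j)$. ∎

### A.5 Theorems 2.1 and 3.2

*Proof.* Since $\mathcal F(B)\subseteq\mathcal F_1(B)$, it suffices to treat $\mathcal F_k(B)$. Let $q$ be the least power of two with $q\ge(2^{k+3}dB/\epsilon)^2$, and put

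$$\lambda=\lceil2\log_2(16dB/\epsilon)\rceil,\qquad R=216^{k+\lambda}.$$

Both $q$ and $R$ are polynomial in $d$, $2^k$, $B$ and $1/\epsilon$.

Let $\mathbf u$ be uniform, let $\mathbf x=\Xi(\mathbf u)$, and let $y$ be a label of $\mathbf x$. Using a fresh grid for each query simulates the conditional law of $y$ given $\mathbf u$. Apply Proposition 2.4 to this oracle with accuracy $\epsilon/2$ and failure probability $\delta/2$, and let $F$ be its output.

**Comparison with a network:** Fix $f\in\mathcal F_k(B)$ and put $\bar f(\mathbf u)=\mathbb E_{\Xi'}f(\Xi'(\mathbf u))$. The set $\mathcal K$ is symmetric, closed and convex, so Lemma 3.1 gives $\bar f\in B\mathcal K$. Each tree has fewer than $2^k$ tests and takes values in $[-1,1]$. By Lemma 2.5,

$$\mathbb E|f(\mathbf x)-\bar f(\mathbf u)|\le\mathbb E|f(\Xi(\mathbf u))-f(\Xi'(\mathbf u))|\le\frac{2^{k+1}Bd}{\sqrt q}\le\frac\epsilon4.$$

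Since the loss is 1-Lipschitz,

$$\mathbb E\,\ell(F(\mathbf u),y)\le\mathbb E\,\ell(\bar f(\mathbf u),y)+\frac\epsilon2\le\mathcal L(f)+\frac{3\epsilon}4.$$

**Construction of the predictor:** Let $\bar F(\mathbf x)=\mathbb E[F(\mathbf u)\mid\mathbf x]$. Given $\mathbf x$, the variables $\mathbf u$ and $y$ are independent. Jensen's inequality therefore gives $\mathcal L(\bar F)\le\mathbb E\,\ell(F(\mathbf u),y)$.

Store $M$ independent reference sets, each consisting of $q-1$ samples and tie-breaking randomness. By Lemma 2.5, they define rank maps $\mathbf u^{(1)}(\mathbf x),\dots,\mathbf u^{(M)}(\mathbf x)$ which, for fixed $\mathbf x$, are independent draws of $\mathbf u$ given $\mathbf x$. Return

$$\hat F(\mathbf x)=\frac1M\sum_{i=1}^MF\big(\mathbf u^{(i)}(\mathbf x)\big).$$

Then $\mathbb E\|\hat F-\bar F\|_{L^2(\mu)}^2\le\|F\|^2/M$. Choose an integer $M>32\|F\|^2/(\epsilon^2\delta)$, which can be taken polynomial by Proposition 2.4. With probability at least $1-\delta/2$, we have $\|\hat F-\bar F\|_{L^2(\mu)}\le\epsilon/4$. Hence $\mathcal L(\hat F)\le\mathcal L(f)+\epsilon$. Neither success event depends on $f$.

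**Weight decay:** If $\frac\beta2\|\theta\|_2^2>1$, then $\theta$ has a larger objective in (3) than the zero network. Every other network lies in $\mathcal F_k(1/\beta)$, by the AM–GM inequality applied to the last amplitude and the output weight of each subnetwork. This proves (3). ∎

### A.6 Corollaries 2.2 and 3.3

*Proof.* Use the loss $\ell(v,y)=(1-yv)_+$ and $\delta=0.05$. We round as in Kalai et al. (2008). For $t$ uniform on $[-1,1]$, the classifier that outputs $1$ exactly when $\hat F(\mathbf x)\ge t$ errs on $(\mathbf x,y)$ with probability at most $\frac12(1-y\hat F(\mathbf x))_+$. Some threshold thus has error at most $\frac12\mathcal L(\hat F)$.

Thresholds form a class of VC dimension one. Empirical risk minimization on $O(\epsilon^{-2})$ fresh examples therefore finds one within $\epsilon/2$ of the best, with probability at least $0.95$. The resulting error is at most

$$\frac12\inf_{f\in\mathcal F_k(B)}\mathcal L(f)+\epsilon.$$

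It remains to choose $f$ in each case.

- For a depth-two circuit, $f=2(\sum_{i\ge1}c_ih_i-c_0)+1$ lies in $\mathcal F(2W+1)$ and satisfies $yf\ge1$. Its loss is zero.
- A $\{\pm1\}$-valued function has hinge loss equal to twice its error. Halfspace classifiers lie in $\mathcal F(3)$, and depth-$k$ trees lie in $\mathcal F_k(1)$.
- A box $\prod_j[l_j,r_j]$ is the conjunction of the two tests $\sum_j\mathbb 1\{x_j\ge l_j\}\ge d$ and $\sum_j\mathbb 1\{x_j\le r_j\}\ge d$, so its indicator lies in $\mathcal H_2$. For a union of boxes with indicators $h_1,\dots,h_m$, the function $2\sum_ih_i-1$ lies in $\mathcal F_2(2m+1)$ and has loss zero. ∎

### A.7 Corollary 4.1

*Proof.* Let $S=2B/\epsilon$. Clipping the argument of $\sigma_i$ to $[-S,S]$ changes the neuron in $L^1(\mu)$ by at most $\mathbb E(|\mathbf w_i^T\mathbf x|-S)_+\le1/S$.

By telescoping outward from zero on a fine mesh, the clipped activation is a uniform limit of linear combinations of $\mathbb 1\{v\ge t\}$ and $\mathbb 1\{-v\ge t\}$ with $t>0$. The Lipschitz condition bounds the sum of the absolute coefficients by $2S$. Hence every member of $\mathcal R(B)$ is within $\epsilon$ in $L^1(\mu)$ of a member of $\mathcal F(4B^2/\epsilon)$. Theorem 2.1 gives the first claim after rescaling $\epsilon$.

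For the second claim, let $\ell(v,y)=(v-y)^2$ when $|v-y|\le2$, and $\ell(v,y)=4|v-y|-4$ otherwise. This loss is convex and 4-Lipschitz. For $|y|\le1$, it satisfies

$$\big(\mathrm{clip}_{[-1,1]}(v)-y\big)^2\le\ell(v,y)\le(v-y)^2.$$

Apply the preceding results to $\ell/4$ with accuracy $\epsilon/4$, and clip the output. ∎

### A.8 Implementation and bit complexity

Step 3 of the sweep does not require exact eigenvectors. At level $j$, store an orthogonal matrix whose first columns represent the basis of $\mathcal U_j$, and let $\mathbf C$ denote its remaining columns. When $\mathcal V_j$ grows, extend this matrix by an identity block.

Gaussian elimination decides whether $3\tau\mathbf I-\mathbf C^T\hat{\mathbf G}\mathbf C$ is positive semidefinite. If it is not, elimination returns a direction whose Rayleigh quotient for $\mathbf C^T\hat{\mathbf G}\mathbf C$ exceeds $3\tau$. On the success event, $\|\hat{\mathbf G}\|_2\le2$, so every unit vector within $\tau/4$ of the normalized direction has quotient at least $2\tau$. Rounding under stereographic projection gives such a rational unit vector, with a common denominator of $O(\log(n/\tau))$ bits. Multiply $\mathbf C$ by the rational Householder reflection that sends $\mathbf e_1$ to this vector, and move the first column into $\mathcal U_j$.

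Each stored matrix is thus a product of polynomially many rational reflections with short denominators, and all feature values have polynomial bit length. For the hinge loss we can take $\zeta\in\{0,\pm1\}$, so with rational parameters the estimates and iterates also have polynomial bit length. On the uniform Boolean cube, Proposition 2.4 applies directly with $q=2$. The classification results for the cube therefore hold in polynomial time in the bit model as well.
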